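# Any Step Size, Any Width: Sharp Global Convergence of Alternating Scaled Gradient Descent for Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating scaled gradient descent (AltScaledGD) factors a low-rank matrix by preconditioned gradient steps on one factor at a time. Jia et al. [2023] state that it converges linearly from Gaussian initialization, independently of the condition number $\kappa$. Their result requires the width of the factors to equal the rank and the step size to satisfy $\eta\le1$. It leaves the success probability and the duration of the slow phase unspecified.

We prove global linear convergence for every $\eta\in(0,2)$, with exact or over-estimated rank, without damping, and from Gaussian initialization of any scale. Let the target be $m\times n$, fix $\eta$ and an upper bound on the relative initial scale, and let the width be at most a small constant fraction of $\min(m,n)$. Then $O(\ln\frac{mn}{\delta\varepsilon})$ iterations give relative error $\varepsilon$, with failure probability $\delta$ plus an exponentially small term. The constant depends on neither the rank nor $\kappa$. For $\eta\ne1$ the error is almost surely of exact order $|1-\eta|^k$, and the range $(0,2)$ cannot be enlarged.

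## 1 Introduction

Given $M\in\mathbb R^{m\times n}$ of rank $r\ge1$ and a width $d\ge r$, low-rank matrix factorization is the problem

$$\min_{U\in\mathbb R^{m\times d},\,V\in\mathbb R^{n\times d}} f(U,V):=\tfrac12\|UV^\top-M\|_F^2. \tag{1}$$

It is the basic model behind factorized methods for matrix sensing and completion. Two features make a global analysis difficult. First, $f$ has saddle points at the scale of each singular value of $M$. Second, preconditioners built from $U^\top U$ and $V^\top V$ can become singular at these saddles and, when $d>r$, at the solution.

Plain and alternating gradient descent converge globally, with iteration bounds polynomial in $\kappa=\sigma_1(M)/\sigma_r(M)$ [Ye and Du, 2021; Ward and Kolda, 2023]. Scaled gradient descent removes $\kappa$ near a solution [Tong et al., 2021]. The work closest to ours is Jia et al. [2023]. For $d=r\ll\min(m,n)$ and $0<\eta\le1$, their Theorems 3 and 4 state that randomly initialized AltScaledGD converges linearly. From a general start, after an initial phase, the contraction factor is $1-\chi_k$, where $\chi_k$ increases from $\eta^2/(2-\eta)^2$ to $\eta$ at an unspecified speed. From a sufficiently small start the factor is $1-\eta$.

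These statements carry no failure probability, although a quantitative theorem needs one. If $M^\top U_0=0$ and $MV_0=0$, the iterates tend to the saddle at the origin, and by continuity nearby starting points are delayed arbitrarily long. We therefore ask: *for which step sizes and widths does randomly initialized AltScaledGD converge, how fast, and with what probability?* Our contributions are as follows.

1. We extend global convergence free of $\kappa$ to all $\eta\in(0,2)$ and to over-estimated rank, with an explicit failure probability. One bound covers small and large initializations (Theorem 1).
2. At the cost of a term in $\ln\kappa$, we cover all dimensions $m,n\ge d+r$. We show that the rate $|1-\eta|$ and the step size range are exact (Theorems 2 and 3).
3. We give a saddle escape argument that needs no added noise and loses no polynomial factor in the rank.

Section 2 reviews earlier work, Section 3 states the results, Section 4 contains the full proofs, and Section 5 concludes.

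## 2 Related work

### 2.1 Scaled gradient descent

ScaledGD multiplies the two partial gradients by $(V^\top V)^{-1}$ and $(U^\top U)^{-1}$ and updates both factors simultaneously. The guarantees of Tong et al. [2021] and Li and Huang [2026] use spectral initialization. For over-estimated rank, Zhang et al. [2021] damp the preconditioner. Xu et al. [2023] analyze a damped method for positive semidefinite sensing from small random initialization, with $O(\ln\kappa\,\ln(\kappa n)+\ln(1/\varepsilon))$ iterations. Li et al. [2024] obtain one-step convergence from the Nyström initialization $U_0=M\Omega$, $V_0=0$, which already has the correct column space. Jia et al. [2024] state a global linear rate for an approximate Gauss–Newton method in over-parameterized sensing.

### 2.2 Alternating scaled gradient descent

AltScaledGD uses the new $U$ when it updates $V$. For problem (1) it reads

$$\begin{cases}U_{k+1}=(1-\eta)U_k+\eta MV_k(V_k^\top V_k)^{-1},\\ V_{k+1}=(1-\eta)V_k+\eta M^\top U_{k+1}(U_{k+1}^\top U_{k+1})^{-1}.\end{cases}\tag{2}$$

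This is alternating least squares with relaxation parameter $\eta$; see Wen et al. [2012] and Tanner and Wei [2016] for related schemes. Oseledets et al. [2021] prove *local* convergence for $\eta\in(0,2)$ at solutions with full-rank factors, and compute the local rate. Liu et al. [2025] show that the undamped iteration tolerates over-estimated rank in matrix sensing. They assume a start near the solution and $\eta\le1$, and leave global convergence open.

For $\eta=1$ it is well known that one step almost surely gives $U_1V_1^\top=M$, with a pseudo-inverse if $d>r$. Indeed, $U_1$ has the column space of $M$. We therefore assume $\eta\neq1$. In this case, with both factors Gaussian, we know of no earlier convergence time for (2) with an explicit failure probability. Our proofs use no result of the papers above.

## 3 Main results

Throughout, $\|\cdot\|$ is the spectral or Euclidean norm, $r\le d$, and $\min(m,n)\ge d+r$. The entries of $U_0$ and $V_0$ are independent, with laws $\mathcal N(0,\alpha_U^2)$ and $\mathcal N(0,\alpha_V^2)$ for arbitrary $\alpha_U,\alpha_V>0$. For $\delta\in(0,1)$ put

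$$q=1-\eta,\qquad h=1-q^2=\eta(2-\eta),\qquad \theta=\frac{\alpha_U\alpha_V}{\|M\|},\qquad L=\ln\frac{mn(1+\theta)}{h\delta}.$$

The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 3.1 Global convergence of AltScaledGD

**Theorem 1** (Convergence free of the condition number). *For every $\eta\in(0,2)\setminus\{1\}$ there is $c_\eta>0$ with the following property. Let $d\le c_\eta\min(m,n)$, $T_1=\lceil CL/h\rceil$ and $N=\min\{r,1+\ln\kappa\}$. With probability at least $1-\delta-6e^{-c_\eta\min(m,n)}$, for all $k\ge0$,*

$$\|U_{T_1+k}V_{T_1+k}^\top-M\|\le4\|M\|\,\min\Big\{(1-ch^2)^k,\ e^{CN/(h|q|)}\,|1-\eta|^k\Big\}.\tag{3}$$

*The constant $c_\eta$ is bounded below on compact subsets of $(0,2)$.*

The residual has rank at most $2d$. Hence relative Frobenius error $\varepsilon$ is reached in $O(h^{-1}L+h^{-2}\ln(2d/\varepsilon))$ iterations, whatever the spectrum of $M$. For fixed $\eta$, relative spectral error $\varepsilon$ is reached in

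$$\frac{\ln(1/\varepsilon)}{\ln(1/|1-\eta|)}+O_\eta\Big(L+\min\Big\{r,\ \ln\kappa,\ \ln\frac1\varepsilon\Big\}\Big)$$

iterations.

For $d=r$ and $\eta<1$, the two rates in (3) match the slow rate of Jia et al. [2023] up to an absolute constant, and their final rate exactly. The second bound also limits the total delay caused by the slow phase. Since $L$ stays bounded as $\theta\to0$, small initialization needs no separate statement.

**Theorem 2** (All dimensions). *Let $\eta\in(0,2)\setminus\{1\}$ and $T_2=\lceil Ch^{-2}(L+\ln(\kappa/|q|))\rceil$. With probability at least $1-\delta$,*

$$\|U_{T_2+k}V_{T_2+k}^\top-M\|\le|1-\eta|^k\,\sigma_r(M)\qquad\text{for all }k\ge0.$$

### 3.2 Sharpness of the rate

Project $U_0V_0^\top$ on the left onto $\ker M^\top$ and on the right onto $\ker M$. Let $\nu$ be the $d$-th singular value of the result. Almost surely $\nu>0$.

**Theorem 3** (Lower bound). *If $\nu>0$, then for every real $\eta\ne1$ and every $k\ge0$,*

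$$\|U_kV_k^\top-M\|\ge\min\Big\{\tfrac12\|M\|,\ |1-\eta|^k\sqrt{\nu\|M\|/2}\Big\}.$$

Convergence thus fails almost surely for $\eta\notin(0,2)$. For $\eta\in(0,2)\setminus\{1\}$, Theorems 2 and 3 give $\|U_kV_k^\top-M\|=\Theta(|1-\eta|^k)$ almost surely. When $d\ll\min(m,n)$, the number $\nu$ is of order $\alpha_U\alpha_V\sqrt{mn}$ with high probability. So for fixed $\theta$ and $\eta$, the term $\ln(mn)$ in $T_1$ is necessary.

### 3.3 Why does alternation help?

We outline the argument informally. After rescaling, each half-step of (2) is a symplectic shear and a rational map. Rationality implies that, for most starting points, the derivative of the first $a$ half-steps is only exponentially large in $a$. Symplecticity transfers such a bound to the derivative across a short window starting at time $a$.

If the error stalls during that window, the nearly singular preconditioner makes *each* half-step expand by $e^{\Omega(ha)}$. A window of length $C/h$ then produces too much expansion, so it cannot stall.

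The main difficulty is that successive expansions might cancel. We exclude this with a second monotone quantity, a dual residual obtained by exchanging the roles of rows and columns.

Several ingredients have known origins. Bounding expansion by algebraic degree goes back to Gromov and to Yomdin [1987]. We count degrees with the state-space rules of linear systems theory [Kailath, 1980]. Lemma 4 is the classical invariance of Poisson brackets, and Katona et al. [2024] use symplectic structure for alternating mirror descent. The summation of squared errors in Proposition 7 is in the spirit of the union bound of Gao [2015]. The idea that instability makes the stuck set thin appears, for perturbed gradient descent, in Jin et al. [2017].

## 4 Theoretical analysis

### 4.1 A normal form with two residuals

By rotation invariance, assume that $M$ is diagonal. Split $U_k$ into its first $r$ rows $U_k^\parallel$ and its remaining rows $U_k^\perp$, and likewise $V_k$. By (2), $U_k^\perp=q^kU_0^\perp$ and $V_k^\perp=q^kV_0^\perp$. These blocks have rank $d$ when $\nu>0$, so all inverses in (2) exist.

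Write a compact singular value decomposition as $U_0^\perp V_0^{\perp\top}=\nu\,O_1\Gamma^{-1}O_2^\top$. Here $\Gamma$ is a positive diagonal $d\times d$ matrix with $\|\Gamma\|=1$. Then $U_0^\perp=O_1S_U$ and $V_0^\perp=O_2S_V$, with $S_US_V^\top=\nu\Gamma^{-1}$. Put

$$s_i=\sigma_i(M)/\nu,\qquad s=s_1,\qquad \Sigma=\operatorname{diag}(s_1,\dots,s_r),\qquad \mu=\sigma_d(\Gamma),$$

$$W_{2k-1}=q^{-k}U_k^\parallel S_U^{-1},\qquad W_{2k}=q^{-k}V_k^\parallel S_V^{-1}.$$

Substitution turns both lines of (2) into one recursion in $\mathbb R^{r\times d}$: for $j\ge0$,

$$W_{j+1}=W_{j-1}+t_j\,\Sigma\,g(W_j)\,\Gamma,\qquad g(W)=W(I+W^\top W)^{-1},\qquad t_j=\eta q^{-j-1}.\tag{4}$$

We work in $\mathbb R^r\oplus\mathbb R^d$, with coordinate projections $\Pi_1,\Pi_2$. Set

$$\Sigma_0=\operatorname{diag}(\Sigma,0),\quad \Gamma_0=\operatorname{diag}(0,\Gamma),\quad X_j=\begin{pmatrix}W_j\\ I\end{pmatrix},\quad Y_j=\begin{pmatrix}I\\-W_j^\top\end{pmatrix}.$$

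Let $P_j$ and $Q_j=I-P_j$ be the orthogonal projections onto the ranges of $X_j$ and $Y_j$. Recursion (4) is equivalent to each of

$$X_{j+1}=X_{j-1}+t_j\Sigma_0X_j(X_j^\top X_j)^{-1}\Gamma,\qquad Y_{j+1}=Y_{j-1}+t_j\Gamma_0Y_j(Y_j^\top Y_j)^{-1}\Sigma.\tag{5}$$

Define the *residual* and the *dual residual* by

$$R_j=q^jX_{j-1}\Gamma^{-1}X_j^\top-\Sigma_0,\qquad \hat R_j=q^jY_{j-1}\Sigma^{-1}Y_j^\top-\Gamma_0,$$

and let $\rho_j=\|R_j\|$ and $\hat\rho_j=\|\hat R_j\|$. By construction, $\|U_kV_k^\top-M\|=\nu\rho_{2k}$.

**Lemma 1** (Residual identities). *Let $0<|q|<1$ and $j\ge0$.*

*(a) We have*
$$R_jQ_j=-\Sigma_0Q_j,\quad R_{j+1}^\top=R_j(I-\eta P_j),\quad \hat R_jP_j=-\Gamma_0P_j,\quad \hat R_{j+1}^\top=\hat R_j(I-\eta Q_j).$$
*In particular, $\rho_j$ and $\hat\rho_j$ are non-increasing.*

*(b) $\rho_j^2\le q^{2j}\rho_0^2+s^2$.*

*(c) $s\le\rho_j+|q|^{-j}\rho_j^2$. This holds for every $q\neq0$.*

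*(d) $\rho_{j+2}\le(|q|+2hw_j)\rho_j$, where $w_j=\max_i\min\{\rho_j/s_i,\ s_i/\rho_j\}$.*

*Proof.* (a) The first identity follows from $X_j^\top Q_j=0$. By (5),
$$R_{j+1}^\top=q(R_j+\Sigma_0)+\eta\Sigma_0P_j-\Sigma_0=R_j(qI+\eta Q_j)=R_j(I-\eta P_j).$$
The dual identities follow in the same way.

(b) By (a), $R_{j+1}^\top R_{j+1}=q^2R_jR_j^\top+h\Sigma_0Q_j\Sigma_0$. Hence $\rho_{j+1}^2\le q^2\rho_j^2+hs^2$, and we iterate.

(c) The blocks of $R=R_j$ satisfy $\Sigma=q^{-j}R_{12}\Gamma R_{21}-R_{11}$.

(d) We have $R_{j+2}=(qP_{j+1}+Q_{j+1})R_j(qP_j+Q_j)$. Comparing the four blocks gives
$$R_{j+2}=q\Big[\tfrac{1+q}2R_j-\tfrac{1-q}2(P_{j+1}-Q_{j+1})R_j(P_j-Q_j)\Big]-hQ_{j+1}\Sigma_0Q_j.$$
The bracket has norm at most $\rho_j$. Split $\Sigma_0=\Sigma'+\Sigma''$, where $\Sigma'$ keeps the entries that are at least $\rho_j$. Then $\Sigma'=\Sigma_0(\Sigma')^{\dagger}\Sigma_0$, and $\|Q_{j+1}\Sigma_0\|,\|\Sigma_0Q_j\|\le\rho_j$ by (a). So
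$$\|Q_{j+1}\Sigma_0Q_j\|\le\rho_j^2\|(\Sigma')^\dagger\|+\|\Sigma''\|\le2w_j\rho_j.\qquad\square$$

**Proof of Theorem 3.** By Lemma 1(c), either $\rho_{2k}\ge s/2$ or $\rho_{2k}^2\ge q^{2k}s/2$. Multiply $\rho_{2k}$ by $\nu$. $\square$

From now on $0<|q|<1$.

### 4.2 Random initialization

We use two published facts about a standard Gaussian $p\times d$ matrix $G$.

- If $p=d$, then $\Pr(\sigma_d(G)\le x)\le2.35\sqrt d\,x$ [Sankar et al., 2006].
- The event $\|G\|>\sqrt p+\sqrt d+x$ has probability at most $e^{-x^2/2}$. For $p\ge d$, so does the event $\sigma_d(G)<\sqrt p-\sqrt d-x$ [Davidson and Szarek, 2001].

**Lemma 2** (Initial sizes). *Let $K=14mn/\delta$. With probability at least $1-\delta/2$, we have $\|U_0\|\le K\alpha_U$ and $\|V_0\|\le K\alpha_V$, and each of $1/s$, $\rho_0/s$, $1/\mu$, $\hat\rho_0/\kappa$ is at most $e^{CL}$.*

*Proof.* Apply Markov's inequality to the Frobenius norms of $U_0,V_0$, and the first fact to $d\times d$ submatrices of $U_0^\perp,V_0^\perp$. With the stated probability, the two norm bounds hold together with $\sigma_d(S_U)\ge\alpha_U/K$ and $\sigma_d(S_V)\ge\alpha_V/K$. Then $1/s\le K^2\theta$, $\rho_0/s\le1+K^2\theta$ and $1/\mu\le K^4$. Also $\|W_{-1}\|,\|W_0\|\le K^2$, so $\hat\rho_0\le1+(1+K^4)\kappa/s$. $\square$

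Equip $\mathbb R^{r\times d}$ with the Frobenius norm. The operator $\Omega\xi=\Sigma\xi\Gamma$ is self-adjoint and has norm $s$. The derivative of $g$ at $W_j$ is the self-adjoint operator

$$H_j\xi=(I+W_jW_j^\top)^{-1}\xi\,(I+W_j^\top W_j)^{-1}-g(W_j)\,\xi^\top g(W_j).$$

Identify $\xi$ with $Z=\left(\begin{smallmatrix}0&\xi\\0&0\end{smallmatrix}\right)$. Reading off the blocks of $P_j$ and $Q_j$ gives

$$H_jZ=\Pi_1\,Q_j(Z+Z^\top)P_j\,\Pi_2.\tag{6}$$

The matrix $Z+Z^\top$ is symmetric, so $\|Q_j(Z+Z^\top)P_j\|_F^2\le\frac12\|Z+Z^\top\|_F^2=\|Z\|_F^2$. In particular $\|H_j\|\le1$.

Let $J_j$ be the derivative of $W_j$ with respect to $(W_{-1},W_0)$, with $\Sigma,\Gamma$ fixed. It satisfies

$$J_{j+1}=J_{j-1}+t_j\Omega H_jJ_j.\tag{7}$$

**Lemma 3** (Sensitivity to the starting point). *There is $\Lambda$ with $1\le\Lambda\le e^{CL}$ such that, with probability at least $1-\delta$, the conclusion of Lemma 2 holds and*
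$$\|J_{j+1}\|\le1+2s|t_j|\Lambda8^j\qquad\text{for all }j\ge0.$$

*Proof.* Say that a matrix function $F$ of a real variable has *order at most $p$* if $F(x)=F(0)+x\mathsf C(I_p-x\mathsf A)^{-1}\mathsf B$ near $0$, for constant matrices $\mathsf A,\mathsf B,\mathsf C$. Its entries are then ratios of polynomials of degree at most $p$.

Transposition preserves the order bound. So does inversion when $F(0)$ is invertible, by the Woodbury formula. Order bounds add under sums, by taking $\mathsf A$ block diagonal. They also add under a product $F_1F_2$, by taking
$$\mathsf A=\begin{pmatrix}\mathsf A_1&\mathsf B_1\mathsf C_2\\0&\mathsf A_2\end{pmatrix},\quad \mathsf B=\begin{pmatrix}\mathsf B_1F_2(0)\\ \mathsf B_2\end{pmatrix},\quad \mathsf C=\big(\mathsf C_1,\ F_1(0)\mathsf C_2\big).$$

Let $x$ be one entry of $(W_{-1},W_0)$, with the others fixed. If $W_j$ has order at most $p_j$, then $g(W_j)$ has order at most $3p_j$. By (4) we may take $p_{-1}=p_0=1$ and $p_{j+1}=p_{j-1}+3p_j$, so $p_j\le4^j$ for $j\geq0$.

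Each entry $\varphi$ of $g(W_j)$ is therefore a rational function of degree at most $3\cdot4^j$, and it maps $\mathbb R$ into $[-\frac12,\frac12]$. Unless it is constant, it takes each value at most $3\cdot4^j$ times. Hence $\int_{\mathbb R}|\varphi'|\le3\cdot4^j$.

Condition on values of $U_0^\perp,V_0^\perp$ with $\|S_U\|\le K\alpha_U$ and $\|S_V\|\le K\alpha_V$. This fixes $\Sigma$ and $\Gamma$. The rows of $W_{-1}$ are independent, with density proportional to $\exp(-\|wS_U\|^2/2\alpha_U^2)$, and similarly for $W_0$. So the density of $x$ given the other entries is at most $K$.

The derivative $H_jJ_j$ of $g(W_j)$ has $2(rd)^2$ entries. Summing over them gives $\mathbb E\|H_jJ_j\|\le6(rd)^2K4^j$. Take $\Lambda=24(rd)^2K/\delta$. By Markov's inequality and a union bound, $\|H_jJ_j\|\le\Lambda8^j$ for all $j\ge0$, except with conditional probability at most $\delta/2$. Now sum (7), using that $|t_j|$ increases. $\square$

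Call the event of Lemma 3 $\mathcal E$. The next lemma transfers its bound to perturbations made at a later time.

**Lemma 4** (Symplectic transfer). *Let $i\ge0$ and $\|\zeta\|_F\le1$. Put $\xi_i=0$, $\xi_{i+1}=\Omega\zeta$, and $\xi_{j+1}=\xi_{j-1}+t_j\Omega H_j\xi_j$ for $j>i$. Then $\|\xi_j\|_F\le2s\|J_i\|\|J_j\|$ for all $j\ge i$.*

*Proof.* Write $J_j=(J_j',J_j'')$ for the derivatives with respect to $W_{-1}$ and $W_0$. Define
$$B_{j,i}=J_j''\Omega J_i'^\top-J_j'\Omega J_i''^\top.$$
Then $B_{j,i}=-B_{i,j}^\top$, and $B_{j,i}$ satisfies (7) in its first index. We claim that $B_{j,j}=0$ and $B_{j,j-1}=(-1)^j\Omega$. Directly, $B_{-1,-1}=B_{0,0}=0$ and $B_{0,-1}=\Omega$. If the claim holds up to $j$, then
$$B_{j+1,j}=B_{j-1,j}=(-1)^{j+1}\Omega,\qquad B_{j+1,j-1}=(-1)^jt_j\Omega H_j\Omega.$$
Since $H_j$ is self-adjoint, $B_{j+1,j+1}=-B_{j+1,j-1}^\top-t_j\Omega H_jB_{j+1,j}^\top=0$. This proves the claim. It follows that $\xi_j=(-1)^{i+1}B_{j,i}\zeta$, which gives the bound. $\square$

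### 4.3 Escaping the saddle regions

For a contraction $A$, write $\ell(A,v)=\|v\|^2-\|Av\|^2$. This is a nonnegative quadratic form in $v$. For an orthogonal projection $P$ we have $\ell(I-\eta P,v)=h\|Pv\|^2$.

A *chain* on $[a,b]$ consists of square matrices $G_a,\dots,G_b$ and symmetric contractions $D_a,\dots,D_{b-1}$ with $\|G_a\|\le1$ and $G_{j+1}^\top=G_jD_j$. Along a chain, $\|G_j\|$ is non-increasing.

**Lemma 5** (Test vectors). *Suppose a chain has $\|G_b\|\ge1-\gamma$, where $0<\gamma\le\frac12$. Then there are vectors $y_a,\dots,y_b$ with $1-\gamma\le\|y_j\|^2\le1$ such that, with $j$ ranging over $a\le j<b$:*

*(i) $\sum_j\ell(D_j,y_j)\le4\gamma$;*

*(ii) $\ell(G_j,y_j)\le4\gamma$ and $\|y_{j+1}-G_jy_j\|^2\le\gamma$;*

*(iii) $|y_{j+1}^\top G_jz-y_j^\top z|^2\le\gamma\,\ell(G_j,z)$ for every $z$.*

*Proof.* Choose unit vectors with $e_{b+1}^\top G_be_b=\|G_b\|$. Going backwards, define $e_j=D_je_{j+2}$. Put $e'_j=G_j^\top e_{j+1}$ for $j\le b$, and $e'_{b+1}=G_be_b$. The chain relation gives $e'_{j+1}=G_je_j$ and $e'_{j+2}=D_je'_j$. Therefore $\langle e_j,e_j'\rangle=\langle e_{j+1},e'_{j+1}\rangle=\|G_b\|$. All these vectors have norm at most one, so their squared norms lie in $[1-2\gamma,1]$.

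Set $y_j=(e_j+e'_j)/2$. Then $\|y_j\|^2\ge\langle e_j,e_j'\rangle\ge1-\gamma$.

(i) We have $\ell(D_j,e_j')=\|e_j'\|^2-\|e'_{j+2}\|^2$. Since $D_j$ is a symmetric contraction, $\ell(D_j,e_j)\le\ell(D_j,e_{j+2})=\|e_{j+2}\|^2-\|e_j\|^2$. Each sum telescopes to at most $4\gamma$, and convexity gives (i).

(ii) The first bound follows from $\|G_jy_j\|\ge\langle e_j',y_j\rangle\ge1-2\gamma$. The second follows from $y_{j+1}-G_jy_j=\frac12(I-G_jG_j^\top)e_{j+1}$ and $\ell(G_j^\top,e_{j+1})\le2\gamma$.

(iii) We have $G_j^\top y_{j+1}-y_j=-\frac12(I-G_j^\top G_j)e_j$ and $\ell(G_j,e_j)\le2\gamma$. Apply Cauchy–Schwarz to the form $\ell(G_j,\cdot)$. $\square$

Fix
$$\tau=\lceil72/h\rceil,\qquad\gamma=c_*/\tau,$$
where the absolute constant $c_*\in(0,1]$ is chosen in Proposition 7. Call an index $a$ *stalled* if $\rho_{a+2\tau}>(1-\gamma)\rho_a$. In that case Lemma 5 applies on $[a,a+2\tau]$ to $G_j=R_j/\rho_a$ and $D_j=I-\eta P_j$. Below, $G_j$ and $y_j$ refer to this chain.

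**Lemma 6** (Geometry of a stall). *If $a$ is stalled, then*
$$\sum_{a<j<a+2\tau}\big(\|P_jy_j\|^2+\|\Pi_2y_j\|^2\big)\le5(\tau-1)\gamma,\tag{8}$$
*and some $b$ with $a+\tau<b<a+2\tau$ satisfies $\|\Gamma_0P_b\|\ge(1-16\gamma)\mu$.*

*Proof.* Lemma 5(i) gives $\sum\|P_jy_j\|^2\le4\gamma/h\le\tau\gamma/18$. Since $\Pi_2G_jQ_j=0$, part (ii) gives $\|\Pi_2y_{j+1}\|\le\sqrt\gamma+\|P_jy_j\|$. So the sum in (8) is at most $(4+\frac16)\tau\gamma\le5(\tau-1)\gamma$.

Among the $\tau-1$ admissible indices $b$, choose one whose summand is at most $5\gamma$. Then $\|Q_by_b\|^2\ge1-6\gamma$ and $\|\Pi_2Q_by_b\|^2\le10\gamma$. Hence $\|\Pi_1Q_b\|^2\ge1-16\gamma$. Because $r\le d$,
$$\|\Pi_2P_b\|^2=\|(I+W_b^\top W_b)^{-1}\|\ge\|(I+W_bW_b^\top)^{-1}\|=\|\Pi_1Q_b\|^2.$$
Finally, $\|\Gamma_0P_b\|\ge\mu\|\Pi_2P_b\|$. $\square$

We next describe a stall of the dual residual, allowing small errors. A *dual witness* at $a$ is a chain $(\hat G_j,\hat D_j)$ on $[a,a+\tau+1]$ together with a number $\omega\ge\mu/2$ such that, for $a\le j\le a+\tau$ and $\|v\|\le1$:

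- **(D1)** $\|\Gamma_0P_j\|\le\omega$ and $\|\hat G_jP_j+\Gamma_0P_j/\omega\|\le\gamma$;
- **(D2)** $\|Q_jv\|^2\le h^{-1}\ell(\hat D_j,v)+2\ell(\hat G_j,v)+\gamma$;
- **(D3)** $\|\hat G_{a+\tau+1}\|\ge1-20\gamma$.

**Proposition 7** (The two residuals cannot both stall). *For a sufficiently small absolute $c_*$, there is an even integer $a_0\le CL/h$ such that, on $\mathcal E$, we have $\rho_{a_0}\le2s$ and no stalled index $a\ge a_0$ has a dual witness.*

*Proof.* Since $|q|\le e^{-h/2}$, the bound on $\rho_{a_0}$ follows from Lemmas 1(b) and 2. Suppose that $a\ge a_0$ is stalled and has a dual witness. Write $\rho=\rho_a$.

*Step 1: the expansions do not cancel.* In this step, constants do not depend on $c_*$. Apply Lemma 5 to the witness with parameter $20\gamma$, and call the resulting vectors $\beta_j$. By (D2), $\sum_{j=a}^{a+\tau}\|Q_j\beta_j\|^2\le C\tau\gamma$. By (D1) and $\Pi_1\Gamma_0=0$,
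$$\|\Pi_1\beta_{j+1}\|\le\sqrt{20\gamma}+\gamma+\|Q_j\beta_j\|.$$
Together with (8), this gives
$$\sum_{j=a+1}^{a+\tau}u_j^2\le Cc_*,\qquad u_j^2:=\|P_jy_j\|^2+\|\Pi_2y_j\|^2+\|Q_j\beta_j\|^2+\|\Pi_1\beta_j\|^2+\gamma.\tag{9}$$

Put $Z_{a+1}=\Pi_1y_{a+1}\beta_{a+1}^\top\Pi_2$. For $a<j\le a+\tau$ define
$$Z_{j+1}=\frac{\Omega H_jZ_j}{\rho\omega},\qquad Z_j'=Q_j(Z_j+Z_j^\top)P_j,\qquad Z_j''=G_jZ_j'\hat G_j^\top.$$
By (6), $Z_{j+1}=(\Sigma_0Q_j/\rho)\,Z_j'\,(\Gamma_0P_j/\omega)^\top$. This formula, Lemma 1(a) and (D1) show that $\Omega H_j/(\rho\omega)$ is a contraction and that $\|Z_{j+1}-Z_j''\|_F\le\gamma$.

The Frobenius norms of $Z_j,\ Z_j',\ G_jZ_j',\ Z_j''$ are non-increasing in this order and are at most one. So $\Delta_j=\|Z_j\|_F^2-\|Z_j''\|_F^2$ is nonnegative, and $\sum_j\Delta_j\le1+2\tau\gamma\le3$.

We follow the number $\pi_j=y_j^\top Z_j\beta_j$. Decompose $Z_j+Z_j^\top=Z_j'+Z_j'^\top+\Xi_j$. The matrix $\Xi_j$ is block diagonal with respect to $P_j,Q_j$, and $\|\Xi_j\|_F^2=2(\|Z_j\|_F^2-\|Z_j'\|_F^2)\le2\Delta_j$. Then
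$$\pi_j-y_j^\top Z_j'\beta_j=\beta_j^\top Z_j'y_j-\beta_j^\top Z_jy_j+y_j^\top\Xi_j\beta_j.$$
The three terms on the right are bounded in absolute value by
$$\|Q_j\beta_j\|\|P_jy_j\|,\qquad\|\Pi_1\beta_j\|\|\Pi_2y_j\|,\qquad(\|P_jy_j\|+\|Q_j\beta_j\|)\sqrt{2\Delta_j}.$$

Next apply Lemma 5(iii) to $G_j$ with $z=Z_j'\beta_j$, and to $\hat G_j$ with $z=(G_jZ_j')^\top y_{j+1}$. In both cases the value of $\ell$ is at most $\Delta_j$, because $\ell(A,Zv)\le\|Z\|_F^2-\|AZ\|_F^2$ for $\|v\|\le1$. Hence
$$|y_{j+1}^\top Z_j''\beta_{j+1}-y_j^\top Z_j'\beta_j|\le6\sqrt{\gamma\Delta_j}.$$

Altogether, $|\pi_{j+1}-\pi_j|\le C(u_j^2+u_j\sqrt{\Delta_j})$. By (9) and Cauchy–Schwarz, these increments sum to at most $C\sqrt{c_*}$. Also $\pi_{a+1}=\|\Pi_1y_{a+1}\|^2\|\Pi_2\beta_{a+1}\|^2\ge1-Cc_*$. We fix $c_*$ small enough that
$$\|Z_{a+\tau+1}\|_F\ge\pi_{a+\tau+1}\ge\tfrac12.\tag{10}$$

*Step 2: the total expansion is too large.* Put $x=|q|^{-a}\rho$ and $\lambda_j=t_j\rho\omega$. Lemma 1(c) gives $x+x^2\ge s|q|^{-a}\ge se^{ah/2}$. We also have $\eta\ge h/2$ and $\omega\ge\mu/2$. By Lemma 2, if $a_0$ is a large enough multiple of $L/h$, then
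$$x\ge e^{ah/4-CL}\ge1,\qquad s/\rho\le1+x\le2x,\tag{11}$$
and, for all $j\ge a$,
$$|\lambda_j|\ge e^{-CL}x\ge16\tau,\qquad s|t_j|\ge1.\tag{12}$$

Take the sequence of Lemma 4 with $i=a+1$ and $\zeta=H_{a+1}Z_{a+1}$. Normalize it as $z_j=t_{a+1}\xi_j/(\lambda_{a+1}\cdots\lambda_{j-1})$. Then $z_{a+1}=0$, $z_{a+2}=Z_{a+2}$, and for $j\ge a+2$,
$$z_{j+1}=\frac{\Omega H_jz_j}{\rho\omega}+\frac{z_{j-1}}{\lambda_{j-1}\lambda_j}.$$
The first operator is a contraction for $j\le a+\tau$. By induction, $\|z_j-Z_j\|_F\le2(j-a)/(16\tau)^2\le\frac14$ for $a+2\le j\le a+\tau+1$. So (10) gives $\|z_{a+\tau+1}\|_F\ge\frac14$.

On the other hand, Lemma 3 and (12) give $\|J_{j+1}\|\le3s|t_j|\Lambda8^j$ for $j\ge a$. Lemma 4 therefore yields
$$\prod_{j=a+1}^{a+\tau}|\lambda_j|\le72\Lambda^28^{2a+\tau}s^3|t_at_{a+1}t_{a+\tau}|\le72\Lambda^28^{2a+\tau}\Big(\frac{2x}{\omega}\Big)^3|\lambda_{a+1}\lambda_{a+2}\lambda_{a+\tau}|.$$
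Cancel the three common factors and use (12). This gives $x^{\tau-6}\le e^{C\tau L}64^a$. Since $\tau-6\ge\tau/2\ge36/h$, we obtain $\ln x\le CL+ah/8$. This contradicts (11) once $a_0$ is a large enough multiple of $L/h$. $\square$

With $c_*$ fixed, $\tau/\gamma\le C/h^2$.

### 4.4 Convergence in all dimensions

**Proof of Theorem 2.** Work on $\mathcal E$. Divide the indices after $a_0$ into consecutive windows $[a,a+2\tau]$, each consisting of $\tau$ iterations of (2).

Suppose $a$ is stalled. Take $\omega=\hat\rho_a$, $\hat G_j=\hat R_j/\omega$ and $\hat D_j=I-\eta Q_j$. By Lemma 1(a), this is a chain satisfying (D1) and (D2). With $b$ from Lemma 6, we have $\omega\ge\hat\rho_b\ge\|\Gamma_0P_b\|\ge\mu/2$. By Proposition 7, (D3) must fail. Thus
$$\hat\rho_a\ge\mu/2\quad\text{and}\quad\hat\rho_{a+2\tau}\le(1-20\gamma)\hat\rho_a.$$
Since $\hat\rho_j$ is non-increasing and $\hat\rho_0/\mu\le\kappa e^{CL}$, at most $C(L+\ln\kappa)/\gamma$ windows are stalled.

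Every other window multiplies $\rho_j$ by at most $1-\gamma$. As $\rho_{a_0}\le2\kappa s_r$, we obtain $\rho_{2T_2}\le|q|s_r/8$.

From then on, Lemma 1(d) bounds the ratio of successive errors by $|q|+h/4\le1-h/4$. Hence $\sum_{k\ge T_2}2hw_{2k}/|q|\le1$. A second use of Lemma 1(d) gives
$$\rho_{2(T_2+k)}\le e\,|q|^k\rho_{2T_2}\le|q|^ks_r.\qquad\square$$

### 4.5 Removing the condition number

The stalls in the last proof were counted using $\hat\rho_0$, which contains $\Sigma^{-1}$. We now truncate this inverse. At time $j$, rows with $s_i$ below about $|q|^j$ have barely moved, so they can be separated from the others.

**Lemma 8** (Truncated dual residual). *There is $\epsilon>0$, depending only on $\eta$ and bounded below on compact subsets of $(0,2)$, with the following property. If $\|W_{-1}\|,\|W_0\|\le\epsilon$ and $\mu\ge1-\epsilon$, then every stalled index has a dual witness.*

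*Proof.* Let $\epsilon\le1$. Here $O(\epsilon)$ denotes a quantity of norm at most $C_\eta\epsilon$, where $C_\eta$ depends only on a lower bound for $1-|q|$. We pad $r\times r$ matrices with zeros when they act on $\mathbb R^{r+d}$. Define
$$\Phi_j=\operatorname{diag}\Big(\frac{q^j}{\max\{s_i,\,2|q|^j\}}\Big)_{i\le r},\qquad \tilde R_j=Y_{j-1}\Phi_jY_j^\top-\Gamma_0.$$
Then $\|\Phi_j\|\le\frac12$ and $\tilde R_jP_j=-\Gamma_0P_j$.

*Step 1: the small rows decouple.* Fix $j\ge0$. Let $\chi$ be the coordinate projection onto $\{i\le r:s_i<2|q|^j\}$, and let $\chi^\perp=I_{r+d}-\chi$. For $0\le l<j$, recursion (4) gives
$$\|\chi W_{l+1}\|\le\|\chi W_{l-1}\|+2\eta|q|^{j-l-1}\|\chi W_l\|.$$
So $\|\chi W_l\|\le\epsilon\exp(4/(1-|q|))$ for all $l\le j$. From the definitions,
$$\tilde R_j\chi=\Phi_j\chi+O(\epsilon),\qquad\chi\tilde R_j=\Phi_j\chi+O(\epsilon),\qquad P_j\chi=O(\epsilon).\tag{13}$$

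Put $A_j=\tilde R_j(I-\eta Q_j)=q\tilde R_j-\eta\Gamma_0P_j$. By (5),
$$\tilde R_{j+1}^\top-A_j=Y_{j-1}(\Phi_{j+1}-q\Phi_j)Y_j^\top+\Gamma_0Y_j(Y_j^\top Y_j)^{-1}(t_j\Sigma\Phi_{j+1}-\eta I)Y_j^\top.$$
The diagonal matrices $\Phi_{j+1}-q\Phi_j$ and $t_j\Sigma\Phi_{j+1}-\eta I$ are supported on $\chi$ and have norm at most $2$. The first term on the right is therefore $\Phi_{j+1}-q\Phi_j+O(\epsilon)$. The second is $O(\epsilon)$, because the only nonzero block of $\Gamma_0Y_j(Y_j^\top Y_j)^{-1}\chi$ is $-\Gamma g(W_j)^\top\chi$.

By (13), both $A_j\chi$ and $\chi A_j$ equal $q\Phi_j\chi+O(\epsilon)$. Consequently
$$\tilde R_{j+1}^\top=\chi^\perp A_j\chi^\perp+\Phi_{j+1}\chi+O(\epsilon).\tag{14}$$

*Step 2: a bound uniform in time.* We have $A_jA_j^\top=q^2\tilde R_j\tilde R_j^\top+h\Gamma_0P_j\Gamma_0$. If $\|\tilde R_j\|\le1+x$ with $x\ge0$, then
$$\|A_j\|^2\le q^2(1+x)^2+h\le(1+|q|x)^2.$$
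By (14), $\|\tilde R_{j+1}\|\le1+|q|x+O(\epsilon)$. Since $\tilde R_0=\operatorname{diag}(\Phi_0,-\Gamma)+O(\epsilon)$, summing a geometric series gives
$$\|\tilde R_j\|\le1+O(\epsilon)\quad\text{for all }j.\tag{15}$$

*Step 3: the witness.* With $\chi$ the projection at time $j$, put
$$\hat D_j=\chi^\perp(I-\eta Q_j)\chi^\perp+\Phi_j^{-1}\Phi_{j+1}\chi.$$
The entries of $\Phi_j$ on $\chi$ have modulus $\frac12$, so $\hat D_j$ is a symmetric contraction. Equations (13) and (14) give $\tilde R_{j+1}^\top=\tilde R_j\hat D_j+O(\epsilon)$.

Let $a$ be stalled. Set
$$\omega=1,\qquad\hat G_a=\tilde R_a/\max\{1,\|\tilde R_a\|\},\qquad\hat G_{j+1}^\top=\hat G_j\hat D_j.$$
By (15) and induction, $\hat G_j=\tilde R_j+O(\epsilon)$ for $a\le j\le a+2\tau$. This gives (D1) for small $\epsilon$.

For $\|v\|\le1$, equations (13) and (15) and the definition of $\hat D_j$ give
$$\|Q_jv\|^2=\|\chi v\|^2+\|Q_j\chi^\perp v\|^2+O(\epsilon),$$
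$$\ell(\hat D_j,v)\ge h\|Q_j\chi^\perp v\|^2,\qquad\ell(\hat G_j,v)\ge\tfrac34\|\chi v\|^2-O(\epsilon).$$
These imply (D2) for small $\epsilon$. Finally, with $b$ from Lemma 6,
$$\|\hat G_{a+\tau+1}\|\ge\|\hat G_bP_b\|\ge(1-16\gamma)(1-\epsilon)-O(\epsilon),$$
which gives (D3) for small $\epsilon$. $\square$

**Proof of Theorem 1.** Apply the Davidson–Szarek bounds to the four blocks of $U_0/\alpha_U$ and $V_0/\alpha_V$, with $x=\sqrt{2c_\eta\min(m,n)}$. Outside an event of probability $6e^{-c_\eta\min(m,n)}$, the singular values of $S_U/\alpha_U$ lie within $\sqrt d+x$ of $\sqrt{m-r}$, and $\|U_0^\parallel\|/\alpha_U\le2\sqrt d+x$. The analogous bounds hold for $V_0$. Taking $c_\eta=c\epsilon^2$ gives the hypotheses of Lemma 8.

Intersect this event with $\mathcal E$, and choose the constant in $T_1$ so that $2T_1\ge a_0$. By Lemma 8 and Proposition 7, no index $a\ge2T_1$ is stalled. Therefore
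$$\rho_{2(T_1+k)}\le2s(1-\gamma)^{\lfloor k/\tau\rfloor}\le4s(1-\gamma/\tau)^k.$$
Since $\gamma/\tau\ge ch^2$, this is the first bound in (3).

For the second bound, consider the numbers $v_k=\ln(s/\rho_{2k})$ for $k\ge T_1$. They are non-decreasing and satisfy $v_{k+\tau}\ge v_k+\gamma$. So every interval of length one contains $v_k$ for at most $C/h^2$ indices $k$.

The set $\mathcal S=\{\lfloor\ln(s/s_i)\rfloor:i\le r\}$ has at most $N$ elements, and $w_{2k}\le e\sum_{l\in\mathcal S}e^{-|v_k-l|}$. Hence $\sum_{k\ge T_1}w_{2k}\le CN/h^2$. By Lemma 1(d),
$$\rho_{2(T_1+k)}\le2s|q|^k\exp\Big(\frac{2h}{|q|}\sum_{i\ge T_1}w_{2i}\Big)\le2s\,e^{CN/(h|q|)}|q|^k.$$
Multiplying by $\nu$ completes the proof. $\square$

## 5 Conclusion

For $m,n\ge d+r$, randomly initialized AltScaledGD converges almost surely exactly when $0<\eta<2$. It needs no damping, no small initialization and only an upper bound on the rank. For $\eta\ne1$ its error has exact order $|1-\eta|^k$. When the width is a small fraction of the dimensions, the number of iterations is logarithmic with high probability, uniformly in the rank and the condition number.

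**Limitations.** We make no claim about simultaneous ScaledGD, which Jia et al. [2023] also treat, because Lemmas 1 and 4 rely on alternation. The bound free of $\kappa$ requires $d\le c_\eta\min(m,n)$, and our $c_\eta$ tends to zero as $\eta$ approaches $0$ or $2$. We do not know whether the factor $h^{-2}$ can be lowered to $h^{-1}$, or whether $N$ can be removed from (3). Noisy and partially observed targets are not covered.
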